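# Robust Linear Dimensionality Reduction with Arbitrarily Oriented Confidence Ellipsoids: Tight Complexity Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*— Robust linear dimensionality reduction (RLDR) seeks the linear map from $\mathbb R^n$ to $\mathbb R^p$ that keeps two Gaussian distributions farthest apart in Kullback-Leibler distance, when their means are only known to lie in two ellipsoids. Bajović, Sinopoli and Xavier solved the case $p=1$ by a grid search, for ellipsoids aligned with the covariances. We determine how far such a global solution extends to larger $p$ and arbitrary orientations. The extended problem is NP-hard when the additive error $\varepsilon$ is given in binary. Under the exponential time hypothesis, it requires time $(n/\varepsilon)^{\Omega(p)}$ for each large fixed $p$, and time $\exp(\Omega(\log^3(n/\varepsilon)))$ when $p$ is unrestricted. These bounds hold even if the covariances are well conditioned, one mean is known, and the other ellipsoid is within relative error $1/n$ of an aligned one. They do not cover exact alignment. We match both bounds, up to constants in the exponents, by a grid search that takes time $(n/\varepsilon)^{O(\min\{p,\log^2(n/\varepsilon)\})}$ on polynomially bounded and conditioned data.**

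## I. Introduction

A detector that processes only $p$ linear features of an $n$-dimensional measurement should use features that keep the two hypotheses far apart. For Gaussian hypotheses with estimated means, Bajović, Sinopoli and Xavier [1] proposed to maximize the Kullback-Leibler (KL) distance between the projected distributions, taking the worst means in two confidence ellipsoids. They solved this problem globally under two restrictions: $p=1$, and each ellipsoid has the shape of the corresponding covariance. For $p>1$ they gave a greedy heuristic.

We ask what a global solution costs without these restrictions. The second one fails, for example, when the noise during training differs slightly from the noise during operation. For the Fisher criterion this makes no difference, since robust discriminant analysis is a convex problem for all convex uncertainty sets [4]. We show that the KL criterion behaves differently.

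The closest work is [1] and its sequel [2]. The latter proves that sensor selection, where the map has 0/1 entries, is NP-hard, and again treats the continuous problem with $p>1$ greedily. For known means, Chen and Kortje [3] review the exact solutions for equal means or equal covariances and give methods for two parameter regimes. General quadratic objectives on the set of $p$-dimensional subspaces are NP-hard [5], [6]. That hardness appears already at fixed $p$ and inverse polynomial accuracy, where RLDR is solvable in polynomial time, so RLDR needs a different argument. On the algorithmic side, systems of few quadratic equations can be solved efficiently [7], [8]. A direct application to RLDR has exponent $O(p^2)$, because the projected covariances have that many entries. We know of no earlier lower bound for the continuous RLDR problem.

**Contributions.** We allow arbitrary ellipsoids and ask for additive error $\varepsilon$. On polynomially bounded and conditioned data, we solve the problem by a grid search of dimension $O(\min\{p,\log^2(n/\varepsilon)\})$. Our main result is that, under the exponential time hypothesis (ETH), no algorithm improves either term of the resulting exponent by more than a constant factor. In particular, the problem has a quasi-polynomial approximation scheme on such data but, under ETH, no fully polynomial one. The hard instances differ from the model of [1] only by a relative perturbation of size at most $1/n$ in one ellipsoid.

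Several tools are borrowed. We encode formulas by the standard device of grouping variables and packing clauses into digits, as in [11]. The spectrum of our hard instances uses the geometric nodes and the product estimate from Newman's rational approximation of $|x|$ [12]. Our algorithm calls the procedure of Grigoriev and Pasechnik [8], and it compresses a resolvent by local expansions, as multipole methods do [13].

**Paper organization.** Section II formulates the problem and states the two theorems. Section III constructs the hard instances. Section IV gives the matching algorithm, and section V concludes. The lemmas are proved in the appendix.

## II. Linear dimensionality reduction: arbitrary confidence ellipsoids

Under hypothesis $H_i$, $i=0,1$, the data vector has distribution $\mathcal N(\tilde m_i,S_i)$, where
$$\tilde m_i\in m_i+Q_i^{1/2}\mathbb B .$$
Here $\mathbb B$ is the unit ball and $Q_i\succeq0$. The model of [1] is the *aligned* case $Q_i=S_i/k_i$, with $0<k_i\le\infty$.

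We use coordinates in which $S_0=I$, and write $S=S_1$ and $m=m_1-m_0$. The KL distance after the map $x\mapsto E^\top x$ depends only on the range $V$ of $E$. Let $P_V$ be the orthogonal projector onto $V$, and let $S_V$ be the restriction of $P_VS$ to $V$. Put
$$\varphi(x)=x-\log x-1,\qquad \mathcal K=m+Q_0^{1/2}\mathbb B+Q_1^{1/2}\mathbb B,\qquad \xi(V)=\min_{x\in\mathcal K}|P_Vx|^2 .$$
Twice the worst-case KL distance is $F(V)=\operatorname{tr}\varphi(S_V)+\xi(V)$. The RLDR problem is therefore
$$\begin{array}{ll}\text{maximize}&F(V)\\ \text{subject to}&\dim V=p .\end{array}\tag{1}$$
Its optimal value is denoted by $F^\star$.

We will also use the dual formula
$$\xi(V)=\max_{v\in V}\psi(v),\qquad \psi(v)=2m^\top v-|v|^2-2\sqrt{v^\top Q_0v}-2\sqrt{v^\top Q_1v}.\tag{2}$$
Indeed, $\psi(v)=\min_{x\in\mathcal K}(2v^\top x-|v|^2)\le\xi(V)$ for $v\in V$. Equality holds at the point of $P_V\mathcal K$ nearest the origin, which has norm at most $|m|$.

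**Computational model.** The input consists of $p$, rational data $S,m,Q_0,Q_1$, and a rational $\varepsilon\in(0,1]$. Its bit length is $L\ge n$. An *$\varepsilon$-solution* is a rational basis of a $p$-dimensional $V$ with $F(V)\ge F^\star-\varepsilon$. Evaluating $F(V)$ involves a determinant and a convex program, so it takes time polynomial in the bit lengths and the number of digits requested. Let $\kappa\ge2$ be the least integer with
$$\kappa^{-1}I\preceq S\preceq\kappa I,\qquad |m|,\ \|Q_0\|,\ \|Q_1\|\le\kappa .$$
ETH asserts that, for some $c>0$, 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$.

Call an instance *nearly aligned* if
$$I\preceq S\preceq3I,\quad |m|\le1,\quad Q_1=0,\quad \|k_0Q_0-I\|\le1/n\ \text{ for some }k_0\ge1 .$$
Such instances have $\kappa\le3$.

**Theorem 1:** The following hold for problem (1) restricted to nearly aligned instances.

(a) Finding an $\varepsilon$-solution is NP-hard when $p$ is part of the input and $\varepsilon$ is written in binary.

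(b) Under ETH, there are $c>0$ and $p_0$ such that, for each fixed $p\ge p_0$, no algorithm finds $\varepsilon$-solutions in time $O((L/\varepsilon)^{cp})$.

(c) Under ETH, there is $c>0$ such that no algorithm finds $\varepsilon$-solutions in time $O(\exp(c\log^3(L/\varepsilon)))$. This holds even for $p=O(\log^2n)$ and $\varepsilon\ge n^{-O(1)}$.

**Theorem 2:** Let $K=n\kappa/\varepsilon$. For arbitrary $p$, $Q_0$ and $Q_1$, an $\varepsilon$-solution of (1) can be found deterministically in time
$$K^{O(\min\{p,\ \log^2K\})}+L^{O(1)},$$
with absolute constants in the exponents.

## III. RLDR: lower bound

We reduce from positive 1-in-3-SAT. Each clause is a triple of variables, exactly one of which must be true. This problem is NP-complete, by a reduction of linear size from 3-SAT [10]. By the sparsification lemma [9], ETH therefore gives $c_0>0$ such that formulas with at most $N$ variables and at most $N$ clauses cannot be decided in time $O(2^{c_0N})$.

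Fix such a formula and positive integers $g,b,k$ with
$$gb\ge N,\qquad 4g+2\le k\le4g+5,$$
and set $M=2^{b+\lceil\sqrt g\rceil}$. Note that $g\le M$. The symbols $M^{O(1)}$ and $M^{-O(1)}$ denote powers of $M$ with absolute exponents. Every construction in this section takes time $(g2^b)^{O(1)}$.

We say that a maximization problem *decides the formula* if we can compute rationals $t$ and $\Delta\ge M^{-O(1)}$ with the following property. The maximum is at least $t+\Delta$ if the formula is satisfiable, and at most $t-\Delta$ otherwise. We reach (1) through three intermediate problems.

### A. Prescribed block norms

For $y=(y_1,\dots,y_k)\in(\mathbb R^d)^k$, let $w(y)=(|y_1|^2,\dots,|y_k|^2)$. Let $w^\star=(1/k,\dots,1/k)$.

**Lemma 3:** There are $d$ with $2^b\le d=O(g2^b)$ and an orthogonal projector $\Pi$ on $\mathbb R^{kd}$, computable to any accuracy $M^{-O(1)}$, with these properties.

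1. If the formula is satisfiable, some unit vector $y^\star$ has $\Pi y^\star=0$ and $w(y^\star)=w^\star$.
2. Otherwise, $|\Pi y|^2+|w(y)-w^\star|^2\ge M^{-O(1)}$ whenever $|y|\le1$.

### B. A vector and a subspace orthogonal to it

The penalty $|\Pi y|^2$ is quadratic, and the ellipsoid will supply it. The penalty $|w(y)-w^\star|^2$ is quartic. To imitate it, we make a $k$-dimensional subspace pay for being orthogonal to a vector. The price depends on $w(y)$ through a Cauchy matrix, whose conditioning determines the accuracy needed.

**Lemma 4:** Let $s=\lceil\sqrt k\rceil$ and $\alpha_j=(s/(s+1))^j$ for $1\le j\le k$. Then $\alpha_k\ge e^{-s}$, and the smallest eigenvalue of $C=[1/(\alpha_i+\alpha_j)]$ is at least $e^{-\pi^2s}/(2k)$.

Thus $k$ constraints cost only $O(\sqrt k)$ digits of accuracy. This is the source of the term $\log^2(n/\varepsilon)$.

Write $z=(u,y)\in\mathbb R^k\oplus\mathbb R^{kd}$, and define
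$$D=\alpha_1I_d\oplus\dots\oplus\alpha_kI_d,\qquad A=\operatorname{diag}(\alpha_1,\dots,\alpha_k)\oplus(-D).$$
Put $h=Cw(y)$ and $h^\star=Cw^\star$, so that $h_j=y^\top(\alpha_jI+D)^{-1}y$. Let
$$\Psi(y)=\sum_j\frac1{1+h_j},\qquad \ell(y)=\sum_j\left(\frac1{1+h_j^\star}-\frac{h_j-h_j^\star}{(1+h_j^\star)^2}\right).$$
The function $\ell$ is a quadratic polynomial in $y$, and
$$\Psi(y)-\ell(y)=\sum_j\frac{(h_j-h_j^\star)^2}{(1+h_j)(1+h_j^\star)^2}.\tag{3}$$
Let $\mathbf 1$ be the all-ones vector and let $\theta>0$. For a $k$-dimensional subspace $W$, set
$$J(z,W)=\sum_j\alpha_j-\operatorname{tr}(AP_W)+|u-\theta\mathbf 1|^2 .$$
The next lemma shows that, under the constraint $W\perp z$, the best $u$ and $W$ give $J$ close to $\theta^2\Psi(y)$.

**Lemma 5:** Let $0<\theta\le1/k$.

1. Every unit $z=(u,y)$ and $k$-dimensional $W\perp z$ satisfy $J(z,W)\ge\theta^2\Psi(y)-2k^{5/2}\theta^4/\alpha_k$.
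2. For every $y$ there are $u\in[0,\theta]^k$ and a $k$-dimensional $W\perp(u,y)$ with $J((u,y),W)\le\theta^2\Psi(y)$.

Now consider
$$\begin{array}{ll}\text{maximize}&-J(z,W)+\theta^2\ell(y)-\theta^2y^\top\Pi y\\ \text{subject to}&|z|=1,\quad \dim W=k,\quad W\perp z .\end{array}\tag{4}$$

Suppose the formula is unsatisfiable. For $|y|\le1$, both $1+h_j$ and $1+h_j^\star$ are at most $2/\alpha_k$. By (3) and Lemma 4,
$$\Psi(y)-\ell(y)\ge M^{-O(1)}|w(y)-w^\star|^2 .$$
Lemma 3 then gives a known $\gamma\ge M^{-O(1)}$ with $\Psi(y)-\ell(y)+|\Pi y|^2\ge\gamma$. By Lemma 5, the value of (4) is at most $-\theta^2\gamma+M^{O(1)}\theta^4$.

Suppose the formula is satisfiable. Apply part 2 of Lemma 5 to $y^\star$. Since $\Psi(y^\star)=\ell(y^\star)$, the objective at $((u,y^\star),W)$ is nonnegative. Normalizing $(u,y^\star)$ multiplies it by $1-O(k\theta^2)$. This keeps $\Pi y=0$, and changes each of $|u-\theta\mathbf1|^2$ and $\theta^2\ell(y)$ by $O(k^2\theta^4)$. So the value of (4) is at least $-O(k^2\theta^4)$.

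Choose $\theta=M^{-O(1)}$ so that both errors are at most $\theta^2\gamma/4$. Replace $\Pi$ by a rational symmetric matrix within $\gamma/8$ of it. Then (4) decides the formula. Dropping a constant and dividing by $M^{O(1)}$, we obtain a problem
$$\Phi^\star=\max\{\operatorname{tr}(AP_W)+z^\top Bz+\beta^\top z:\ |z|=1,\ \dim W=k,\ W\perp z\}\tag{5}$$
in $\mathbb R^\nu$, $\nu=k+kd$, that decides the formula. Here $A$ has been rescaled, and $\|A\|,\|B\|,|\beta|\le1$.

### C. Embedding into RLDR

We first merge $z$ and $W$ into one subspace.

**Lemma 6:** Let $T\ge1$, let $a$ be the first basis vector of $\mathbb R\oplus\mathbb R^\nu$, and put
$$A'=0\oplus A,\qquad B'=\begin{bmatrix}0&2\beta^\top\\2\beta&4TI+4B-2A\end{bmatrix}.$$
Then
$$\Theta^\star:=\max_{\dim U=k+1}\ \operatorname{tr}(A'P_U)+(P_Ua)^\top B'(P_Ua)\tag{6}$$
equals $T+\Phi^\star+O(1/T)$.

For a sufficiently large $T=M^{O(1)}$, problem (6) decides the formula. It still does after we divide $A'$ and $B'$ by a common factor $O(T)$ to get $\|A'\|,\|B'\|\le1$. From now on, $A'$, $B'$ and $\Theta^\star$ refer to this rescaled problem.

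**Lemma 7:** Let $n=\nu+2$, $p=k+2$ and $0<\delta\le1/n$. Define
$$S=3\oplus(2I+Y),\qquad Y=2\delta^{15}A'-2\delta^{10}(1-\delta^4)aa^\top,$$
$$m=\delta^4(1,\delta a),\qquad Q_0=\delta^{16}\big(1\oplus(I-\delta B')\big),\qquad Q_1=0 .$$
This instance is nearly aligned, and
$$F^\star=\varphi(3)+(p-1)\varphi(2)+\delta^8-2\delta^{12}+\delta^{15}\Theta^\star+O(p\delta^{16}).$$

*Proof of Theorem 1:* Take a sufficiently small $\delta=M^{-O(1)}$ in Lemma 7. The resulting instance of (1) decides the formula. So, for some $\varepsilon=M^{-O(1)}$, the formula is decided by evaluating $F$ at any $\varepsilon$-solution. The parameters satisfy
$$p=k+2,\qquad 2^b\le n\le L\le(g2^b)^{O(1)},\qquad L/\varepsilon\le2^{O(b+\sqrt g)} .$$

(a) Take $b=1$ and $g=N$. The reduction then runs in polynomial time.

(b) Take $k=p-2$, $g=\lfloor p/4\rfloor-1$ and $b=\lceil N/g\rceil$. An algorithm with the stated running time decides the formula in time $2^{O((c+1/p)N)}$, up to a factor depending only on $p$. For small $c$ and large $p$ this contradicts ETH.

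(c) Take $b=\lceil N^{1/3}\rceil$ and $g=b^2$. Then $L/\varepsilon\le2^{O(b)}$, $p=O(\log^2n)$ and $\varepsilon\ge n^{-O(1)}$. An algorithm with the stated running time decides the formula in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts ETH. ∎

The hard instances have $F^\star=O(p)$. Hence the theorem also holds with relative error in place of additive error.

## IV. RLDR: a matching global solution for every $p$

### A. Preliminaries

We first round and perturb the data. Changing them by $\sigma\le1/(2\kappa)$ in norm, while keeping $Q_i\succeq0$, changes $F$ uniformly by at most $K^{O(1)}\sqrt\sigma$. We approximately diagonalize $S$, spread its eigenvalues slightly, and round. This takes time $(L+K)^{O(1)}$ and changes $\kappa$ and $\varepsilon$ by constant factors. Afterwards, all entries have $O(\log K)$ bits, and the eigenvalues of $S$ are pairwise at least $\eta$ apart, for a rational $\eta$ with $K^{-O(1)}\le\eta\le1/(2\kappa)$.

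Fix an optimal $V$, let $P=P_V$, and let $v\in V$ attain (2), with $|v|\le\kappa$. Put $\bar S=PSP+(I-P)S(I-P)$. Eigenvalues are counted with multiplicity.

**Lemma 8:**

1. The matrix $(I-P)SP$ has rank at most 2.
2. There are $\kappa^{-1}\le\lambda_-\le1\le\lambda_+\le\kappa$ such that $S_V$ has at most 2 eigenvalues in $(\lambda_-,\lambda_+)$, and $S_{V^\perp}$ has at most 4 eigenvalues outside $[\lambda_-,\lambda_+]$.
3. Every open interval of length $\eta$ contains at most 5 eigenvalues of $\bar S$.

The search in [1] samples the joint range of two quadratic forms. To sample the joint range of more forms, we use the following result.

**Theorem 9 ([8, Theorem 1.2 and Remark 1.3]):** Let $\mathcal Q:\mathbb R^\nu\to\mathbb R^k$ have components of degree at most 2, and let $f$ be a polynomial of degree at most $d$ on $\mathbb R^k$, all with integer coefficients. A set of points meeting every connected component of $\{x:f(\mathcal Q(x))=0\}$ can be computed in $(d\nu)^{O(k)}$ arithmetic operations. The bit lengths involved are at most $(d\nu)^{O(k)}$ times that of the input. The points are given by real univariate representations of degree $(d\nu)^{O(k)}$, from which rational approximations can be computed efficiently.

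**Lemma 10:** Let $\mathcal Q:\mathbb R^\nu\to\mathbb R^k$ be a rational quadratic map with $|x|^2$ among its components. Let $R\ge1$ and $0<\sigma\le1$. Suppose that $\nu$, $k$, $R$, $1/\sigma$ and the bit length of $\mathcal Q$ are at most $K^{O(1)}$. In time $K^{O(k)}$ we can list rational points such that every $x$ with $\|\mathcal Q(x)\|_\infty\le R$ has a listed $x'$ with $\|\mathcal Q(x')-\mathcal Q(x)\|_\infty\le\sigma$.

We now give two searches. Each produces a list of subspaces, one of which is nearly optimal. We write $\approx$ for equality up to $K^{O(1)}\sigma^c$, where $c>0$ and the implied constant are absolute. At the end we take $\sigma=K^{-C}$ with $C$ a large constant.

The *four statistics* of a vector $v$ are $m^\top v$, $|v|^2$, $v^\top Q_0v$ and $v^\top Q_1v$. If they agree for $v$ and $v'$ in the sense of $\approx$, then $\psi(v)\approx\psi(v')$.

### B. A search of dimension $O(p)$

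Let $E=[e_1\cdots e_p]$ be an orthonormal eigenbasis of $S_V$, with eigenvalues $\mu_1\le\dots\le\mu_p$. By Lemma 8,
$$SE=E\operatorname{diag}(\mu)+Y\Lambda,\qquad E^\top Y=0,\qquad v=Eq,$$
for some $Y\in\mathbb R^{n\times2}$, $\Lambda\in\mathbb R^{2\times p}$ and $q\in\mathbb R^p$ with $\|Y\|\le1$ and $\|\Lambda\|,|q|\le\kappa$.

Enumerate approximations $(\mu',\Lambda',q')$ to these $4p$ numbers on a grid of mesh $\sigma$. For each, apply Lemma 10 to the following $O(p)$ functions of $(E,Y)$:

- $\|E\|_F^2+\|Y\|_F^2$ and $\|SE-E\operatorname{diag}(\mu')-Y\Lambda'\|_F^2$;
- the entries of $E^\top Y$, and the products $e_i^\top e_j$ with $|i-j|\le4$;
- the four statistics of $Eq'$.

For the correct grid point, some listed $(E',Y')$ matches the true pair in all these functions. It follows that
$$E'^\top SE'\approx E'^\top E'\operatorname{diag}(\mu).$$
The left side is symmetric, so $(\mu_i-\mu_j)e_i'^\top e_j'\approx0$. If $|i-j|\ge5$, then $|\mu_i-\mu_j|\ge\eta$ by Lemma 8, and so $e_i'^\top e_j'\approx0$. The remaining products were matched directly.

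Hence $E'^\top E'\approx I$ and $E'^\top SE'\approx\operatorname{diag}(\mu)$. Also $\psi(E'q')\approx\psi(v)$. By (2) and the optimality of $V$, the range $V'$ of $E'$ has $F(V')\approx F^\star$. The search takes time $K^{O(p)}$.

### C. A search of dimension $O(\log^2K)$

**Step 1: describing $V$ by a bounded number of vectors.** Each of the intervals $(\lambda_--\eta,\lambda_-)$ and $(\lambda_+,\lambda_++\eta)$ contains at most 6 eigenvalues of $S$ and $\bar S$ together. So they contain points $t_-$ and $t_+$, respectively, that are multiples of $\eta/100$ and lie at distance at least $\eta/100$ from both spectra. Let $\Gamma$ consist of the two circles with diameters $[1/(4\kappa),t_-]$ and $[t_+,3\kappa]$. They are disjoint and lie in the right half-plane.

By Lemma 8, at most $2+5+5$ eigenvalues of $S_V$ lie outside $\Gamma$, and at most 4 eigenvalues of $S_{V^\perp}$ lie inside. In $\bar S=S_V\oplus S_{V^\perp}$, move the former to $2\kappa$ and the latter to $4\kappa$. Call the resulting matrix $T$.

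The spectral projector of $T$ for the interior of $\Gamma$ is exactly $P$. The spectra of $S$ and $T$ lie at distance at least $\eta/100$ from $\Gamma$. Finally, $T-S$ has rank at most $4+16=20$. We can therefore write
$$T=S+Z\Sigma Z^\top,\qquad \Sigma=I_{20}\oplus(-I_{20})\oplus0,$$
where $Z\in\mathbb R^{n\times41}$ has norm at most $K^{O(1)}$ and last column $v$. The algorithm tries all $K^{O(1)}$ possibilities for $t_\pm$. We analyze the correct one.

**Step 2: the quadratic forms.** For $\zeta\in\Gamma$, let $r(\zeta)=\max\{|\operatorname{Im}\zeta|,\eta/100\}$. This function is 1-Lipschitz and is at most the distance from $\zeta$ to the spectrum of $S$. Moreover,
$$\int_\Gamma\frac{|d\zeta|}{r(\zeta)}=O(\log K).$$
So $\Gamma$ is covered by $O(\log K)$ discs $|\zeta-\zeta_a|\le r_a/2$, where the $\zeta_a\in\Gamma$ have rational coordinates and $r_a=r(\zeta_a)$.

Apply Lemma 10 to $\|Z\|_F^2$, the four statistics of the last column of $Z$, and the real and imaginary parts of the entries of
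$$r_a^{\,j}\,Z^\top(\zeta_aI-S)^{-j}Z,\qquad 1\le j\le\lceil\log_2(1/\sigma)\rceil .$$
These are $O(\log^2K)$ functions, each bounded by $K^{O(1)}$ at the true $Z$. Let $Z'$ be a listed matrix that matches $Z$.

Put $\Omega_i(\zeta)=Z^\top(\zeta I-S)^{-i}Z$ for $i=1,2$, and define $\Omega_i'$ from $Z'$ in the same way. On the $a$th disc,
$$(\zeta I-S)^{-1}=\sum_{j\ge0}(\zeta_a-\zeta)^j(\zeta_aI-S)^{-j-1},$$
and the $j$th term has norm at most $2^{-j}/r_a$. Truncating this series and its derivative shows that $\Omega_1'\approx\Omega_1$ and $\Omega_2'\approx\Omega_2$ uniformly on $\Gamma$.

**Step 3: recovering the subspace.** On $\Gamma$, the Woodbury identity gives
$$(\zeta I-T)^{-1}=(\zeta I-S)^{-1}+(\zeta I-S)^{-1}Z\Sigma(I-\Omega_1\Sigma)^{-1}Z^\top(\zeta I-S)^{-1}.\tag{7}$$
Consequently,
$$\begin{aligned}Z^\top(\zeta I-T)^{-1}Z&=(I-\Omega_1\Sigma)^{-1}\Omega_1,\\ \operatorname{tr}(\zeta I-T)^{-1}&=\operatorname{tr}(\zeta I-S)^{-1}+\operatorname{tr}\big(\Sigma(I-\Omega_1\Sigma)^{-1}\Omega_2\big).\end{aligned}\tag{8}$$
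The matrix $(I-\Omega_1\Sigma)^{-1}=I+Z^\top(\zeta I-T)^{-1}Z\Sigma$ has norm at most $K^{O(1)}$. So $I-\Omega_1'\Sigma$ is also invertible, with nearly the same inverse. Thus (7) and (8) hold for $T'=S+Z'\Sigma Z'^\top$ as well, and the spectrum of $T'$ is at distance at least $K^{-O(1)}$ from $\Gamma$.

Let $P'$ be the spectral projector of $T'$ for the interior of $\Gamma$, and let $V'$ be its range. Integrate (8) over $\Gamma$ against $f(\zeta)\in\{1,\zeta,1/\zeta,\log\zeta\}$. This gives
$$\operatorname{tr}(P'f(T'))\approx\operatorname{tr}(Pf(T)),\qquad Z'^\top P'f(T')Z'\approx Z^\top Pf(T)Z,\tag{9}$$
where $f$ is applied only to the eigenvalues inside $\Gamma$. The choice $f=1$ shows that $\dim V'=p$.

Next, we have
$$\begin{aligned}\operatorname{tr}S_V&=\operatorname{tr}(PT)-\operatorname{tr}(\Sigma Z^\top PZ),\\ \log\det S_V&=\operatorname{tr}(P\log T)+\log\det(I-\Sigma Z^\top PT^{-1}Z),\end{aligned}$$
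and the same identities hold with primes. The last determinant has size 41 and equals $\det(T_V^{-1}S_V)$. At most 20 eigenvalues of $T_V^{-1}S_V$ differ from 1, and each is at least $1/(3\kappa^2)$. So this determinant is at least $K^{-O(1)}$, and (9) yields $\operatorname{tr}\varphi(S_{V'})\approx\operatorname{tr}\varphi(S_V)$.

Finally, let $v'$ be the last column of $Z'$. By (9),
$$v'^\top P'v'\approx v^\top Pv=|v|^2\approx|v'|^2 .$$
Hence $P'v'\approx v'$ and $\psi(P'v')\approx\psi(v)$. By (2), $F(V')\approx F^\star$.

The spectral gap around $\Gamma$ lets us compute $V'$ to accuracy $K^{-O(1)}$ by approximate diagonalization. This suffices, since $F$ is $K^{O(1)}$-Lipschitz in the projector. The search takes time $K^{O(\log^2K)}$.

*Proof of Theorem 2:* Run the search of subsection B if $p\le\log^2K$, and that of subsection C otherwise. Discard the candidates whose dimension is not $p$. Evaluate $F$ on the others to within $\varepsilon/4$, and return the best. For $\sigma=K^{-C}$ with $C$ large, some candidate has value at least $F^\star-\varepsilon/2$. ∎

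## V. Conclusion

For arbitrary confidence ellipsoids and polynomially bounded and conditioned data, RLDR can be solved globally by a grid search of dimension $O(\min\{p,\log^2(n/\varepsilon)\})$. Under ETH, neither term of the resulting exponent can be improved by more than a constant factor, even on nearly aligned instances.

These results concern asymptotic worst-case complexity. The constants in the exponents are large, and the algorithm is not meant as a practical replacement for the heuristic of [1]. The lower bound stores the formula in the misalignment of one ellipsoid, so it makes no claim about exactly aligned ellipsoids.

## Appendix

**Proof of Lemma 3.** Add unused variables if necessary, and split the variables into $g$ groups of size $b$. Split the clauses into $g$ groups of size at most $b$. Identify the assignments of a variable group with the integers $a\in\{0,\dots,2^b-1\}$.

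Define $c_{rla}<4^b$ by its base-4 digits. The $j$th digit counts the variables of the $j$th clause of clause group $r$ that belong to variable group $l$ and are true under $a$. Let $t_r$ have digit 1 for each clause of group $r$. Each clause has three variables, so there are no carries. Thus $(a_1,\dots,a_g)$ satisfies the formula exactly when $\sum_lc_{rla_l}=t_r$ for all $r$.

Let $x=(x_0,x_\infty,(s_l),(x_{la}))$, of dimension $d=2+g+g2^b$. On the sphere $|x|^2=R:=1+g+g4^b$, consider the $4g+1$ equations
$$x_0^2=1,\qquad \sum_ax_{la}^2=1,\qquad \sum_aa\,x_{la}^2=s_lx_0,$$
$$\sum_aa^2x_{la}^2=s_l^2,\qquad \sum_{l,a}c_{rla}x_{la}^2=t_r .$$
A satisfying assignment gives a solution. Take $x_0=x_{la_l}=1$ and $s_l=a_l$, set the other $x_{la}$ to zero, and let $x_\infty$ fill up the norm.

Conversely, suppose a point of the sphere satisfies every equation within $\eta_0\le1$. Expanding the square gives
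$$\sum_a(a-s_lx_0)^2x_{la}^2\le s_l^2(1-x_0^2)+\eta_0(1+|s_lx_0|)^2=O(R\eta_0).$$
Let $a_l$ be the index nearest to $s_lx_0$. Every other index is at distance at least $1/2$ from $s_lx_0$. Hence $\sum_{a\ne a_l}x_{la}^2$ and $|x_{la_l}^2-1|$ are $O(R\eta_0)$, and the integers $\sum_lc_{rla_l}-t_r$ are $O(R^2\eta_0)$. If $\eta_0$ is a small constant times $R^{-2}$, they vanish and the formula is satisfiable.

Homogenize the equations by multiplying their constant terms by $|x|^2/R$. Divide the resulting symmetric matrices $H_1,\dots,H_{4g+1}$ by a common factor $M^{O(1)}$, so that each has norm at most $1/(2k)$. Let $H_{4g+2}$ be minus their sum, and let any remaining $H_i$, $i\le k$, be zero. Then $\sum_iH_i=0$ and $\|H_i\|\le1/2$. In the satisfiable case the forms have a common zero $x^\star$ of norm one. Otherwise,
$$\max_i|x^\top H_ix|\ge\eta_1|x|^2\quad\text{for all }x,\qquad\text{where } M^{-O(1)}\le\eta_1\le1 .$$

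Let $G_i=((I+H_i)/k)^{1/2}$, and stack these blocks into $G\in\mathbb R^{kd\times d}$. Since $G^\top G=I$, the matrix $\Pi=I-GG^\top$ is an orthogonal projector. It can be approximated using the binomial series. In the satisfiable case, $y^\star=Gx^\star$ proves part 1.

For part 2, let $|y|\le1$, $x=G^\top y$ and $\sigma=|\Pi y|+|w(y)-w^\star|$. Since $Gx=y-\Pi y$,
$$\big|k|G_ix|^2-1\big|\le2k\sigma,\qquad \big||x|^2-1\big|\le k\sigma .$$
Now $x^\top H_ix=k|G_ix|^2-|x|^2$, so $\eta_1(1-k\sigma)\le3k\sigma$. Hence $\sigma\ge\eta_1/(4k)$, and the sum in part 2 is at least $\sigma^2/2$. ∎

**Proof of Lemma 4.** First, $\alpha_k=(1+1/s)^{-k}\ge e^{-k/s}\ge e^{-s}$. The matrix $C$ is the Gram matrix of the functions $e^{-\alpha_jt}$ on $(0,\infty)$, so it is positive definite. Let $r=s/(s+1)$. Cauchy's determinant formula gives
$$(C^{-1})_{jj}=2\alpha_j\prod_{i\ne j}\left(\frac{\alpha_i+\alpha_j}{\alpha_i-\alpha_j}\right)^2\le2\prod_{l\ge1}\left(\frac{1+r^l}{1-r^l}\right)^4 .$$
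Since $r^{-i}-1\ge i/s$,
$$\sum_{l\ge1}\log\frac{1+r^l}{1-r^l}=\sum_{i\text{ odd}}\frac{2}{i(r^{-i}-1)}\le\sum_{i\text{ odd}}\frac{2s}{i^2}=\frac{\pi^2s}4 .$$
Therefore $\|C^{-1}\|\le\operatorname{tr}C^{-1}\le2ke^{\pi^2s}$. ∎

**Proof of Lemma 5.** We use the identity
$$\min_x\ \big\{x^\top(\alpha_jI+D)x+(x^\top y+c)^2\big\}=\frac{c^2}{1+h_j},\tag{10}$$
where the minimum is attained at $x=-c(\alpha_jI+D)^{-1}y/(1+h_j)$. Partition $P_W$ into blocks $P_{11},P_{21},P_{22}$ according to $z=(u,y)$. Then
$$\sum_j\alpha_j-\operatorname{tr}(AP_W)=\operatorname{tr}\big(\operatorname{diag}(\alpha)(I-P_{11})\big)+\operatorname{tr}(DP_{22}).\tag{11}$$

*Part 1.* Let $X=P_{21}$, with columns $x_j$. From $P_W^2=P_W$ we get
$$X^\top X=P_{11}-P_{11}^2\preceq I-P_{11},\qquad XX^\top=P_{22}-P_{22}^2\preceq P_{22}.$$
So (11) is at least $\sum_jx_j^\top(\alpha_jI+D)x_j$. From $P_Wz=0$ we get $P_{11}u=-X^\top y$, whence
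$$|u-\theta\mathbf1|\ge|P_{11}(u-\theta\mathbf1)|=|X^\top y+\theta P_{11}\mathbf1| .$$
By (10),
$$J\ge\theta^2\sum_j\frac{(P_{11}\mathbf1)_j^2}{1+h_j}.$$
Equation (11) also gives $\|I-P_{11}\|\le J/\alpha_k$. Therefore
$$(P_{11}\mathbf1)_j^2\ge2(P_{11}\mathbf1)_j-1\ge1-2\sqrt k\,J/\alpha_k .$$
Since $\Psi\le k$, we obtain $J\ge\theta^2\Psi-2k^{3/2}\theta^2J/\alpha_k$. This proves the claim if $J\le k\theta^2$. Otherwise $J>k\theta^2\ge\theta^2\Psi$.

*Part 2.* Now let the columns $x_j$ of $X$ be the minimizers in (10) for $c=\theta$. Put $u_j=-x_j^\top y=\theta h_j/(1+h_j)$. The range $W$ of $\begin{bmatrix}I\\X\end{bmatrix}$ is orthogonal to $(u,y)$. Its projector has
$$P_{11}=(I+X^\top X)^{-1},\qquad P_{22}=X(I+X^\top X)^{-1}X^\top .$$
Thus $I-P_{11}\preceq X^\top X$ and $P_{22}\preceq XX^\top$. By (11) and (10), $J\le\theta^2\Psi(y)$. ∎

**Proof of Lemma 6.** Every $(k+1)$-dimensional $U$ contains a $k$-dimensional $W\perp a$. So the feasible subspaces are exactly
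$$U=\operatorname{span}(a\cos t+z\sin t)\oplus W,\qquad 0\le t\le\pi/2,$$
with $(z,W)$ feasible for (5). Here $P_Ua=\cos t\,(a\cos t+z\sin t)$, and the objective of (6) is
$$\operatorname{tr}(AP_W)+\sin^2t\;z^\top Az+\sin^2(2t)\big(T+z^\top(B-A/2)z\big)+4\cos^3t\,\sin t\;\beta^\top z .$$
At $t=\pi/4$ this is $T$ plus the objective of (5). Let $\tau=|t-\pi/4|$. Then $T\sin^2(2t)\le T-T\tau^2$, and the other terms are $O(1)$-Lipschitz in $t$. Moving $t$ away from $\pi/4$ therefore gains at most $O(\tau)-T\tau^2\le O(1/T)$. ∎

**Proof of Lemma 7.** We have $\|Y\|\le4\delta^{10}\le1/2$, so the instance is nearly aligned with $k_0=\delta^{-16}$. Let $e_0$ be the first basis vector.

First consider $V_0=\operatorname{span}(e_0)\oplus U$, where $U\perp e_0$ has dimension $p-1=k+1$. Write $x=P_Ua$. Since $\varphi'(2)=1/2$,
$$\operatorname{tr}\varphi(S_{V_0})=\varphi(3)+(p-1)\varphi(2)+\delta^{15}\operatorname{tr}(A'P_U)-(\delta^{10}-\delta^{14})|x|^2+O(p\delta^{20}).$$
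Expanding $|P_{V_0}(m+Q_0^{1/2}u)|^2$ and minimizing over $|u|\le1$ gives
$$\begin{aligned}\xi(V_0)&=|P_{V_0}m|^2-2|Q_0^{1/2}P_{V_0}m|+O(\|Q_0\|)\\ &=\delta^8+\delta^{10}|x|^2-2\delta^{12}\sqrt{1+\delta^2|x|^2-\delta^3x^\top B'x}+O(\delta^{16})\\ &=\delta^8-2\delta^{12}+(\delta^{10}-\delta^{14})|x|^2+\delta^{15}x^\top B'x+O(\delta^{16}).\end{aligned}$$
The terms in $|x|^2$ cancel in the sum. So the asserted formula holds for the maximum over the subspaces that contain $e_0$.

A general $V$ has the form $\operatorname{span}(f)\oplus U$, with $U\perp e_0$ and $f=e_0\cos t+z\sin t$. Here $z$ is a unit vector orthogonal to $e_0$ and $U$. Let $s=|\sin t|$, and compare $V$ with $V_0=\operatorname{span}(e_0)\oplus U$.

We have $3/2\le f^\top Sf\le3-s^2/2$, so $\varphi(f^\top Sf)\le\varphi(3)-s^2/6$. The block of $S_V$ that couples $f$ to $U$ has norm $O(\delta^{10})$. By the Schur complement formula, it changes $\log\det S_V$ by $O(\delta^{20})$. Finally, $\|P_V-P_{V_0}\|=s$ and all points of $\mathcal K$ have squared norm $O(\delta^8)$, so $\xi(V)\le\xi(V_0)+O(\delta^8s)$. Altogether,
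$$F(V)-F(V_0)\le-s^2/6+O(\delta^8s+\delta^{20})\le O(\delta^{16}).\qquad∎$$

**Proof of Lemma 8.** By (2), every subspace containing $v$ has $\xi\ge\psi(v)=\xi(V)$. So $V$ maximizes $\operatorname{tr}\varphi(S_V)$ among the $p$-dimensional subspaces that contain $v$.

*Part 1.* Let $S_{21}:V\to V^\perp$ be the restriction of $(I-P)S$. Take a linear map $X:V\to V^\perp$ with $Xv=0$, and vary $V$ along the graphs of $tX$. The derivative of $\operatorname{tr}\varphi$ at $t=0$ is $2\operatorname{tr}(X^\top S_{21}\varphi'(S_V))$, and it must vanish. Hence $S_{21}\varphi'(S_V)$ is zero on $V\cap v^\perp$ and has rank at most 1. If the kernel of $\varphi'(S_V)=I-S_V^{-1}$ has dimension at most 1, the claim follows.

Otherwise, this kernel contains a unit vector $x\perp v$. The subspace $V_0=V\cap x^\perp$ contains $v$, and $\operatorname{tr}\varphi(S_{V_0})=\operatorname{tr}\varphi(S_V)$. For a unit $y\perp V_0$, put $c=P_{V_0}Sy$ and $r=c^\top S_{V_0}^{-1}c$. By the Schur complement formula, adjoining $y$ to $V_0$ increases $\operatorname{tr}\varphi$ by
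$$\varphi(y^\top Sy-r)+r .$$
Optimality forces $c=0$ and $y^\top Sy=1$ for every such $y$. Thus $S$ is the identity on $V_0^\perp\supset V^\perp$, and $S_{21}=0$.

*Part 2.* Let $\lambda_+$ be the second smallest eigenvalue of $S_V$ in $[1,\infty)$, or $\kappa$ if there are fewer than two. Let $\lambda_-$ be the second largest eigenvalue in $(0,1)$, or $1/\kappa$ if there are fewer than two. The assertion about $S_V$ is then immediate.

Suppose $S_{V^\perp}$ has three eigenvalues above $\lambda_+$. By part 1, the span of their eigenvectors contains a unit $y$ with $PSy=0$. It satisfies $y^\top Sy>\lambda_+$. In particular $\lambda_+<\kappa$, so $S_V$ has eigenvalues $1\le\mu_1\le\mu_2=\lambda_+$.

Choose a unit $x\perp v$ in the plane of the corresponding two eigenvectors. Passing to $V\cap x^\perp$ replaces $\mu_1,\mu_2$ by one eigenvalue between them. This loses at most $\varphi(\mu_2)$, because $\varphi$ increases on $[1,\infty)$. Adjoining $y$ then gains $\varphi(y^\top Sy)>\varphi(\mu_2)$, which contradicts optimality.

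The same argument, with $\varphi$ decreasing on $(0,1]$, shows that at most two eigenvalues of $S_{V^\perp}$ lie below $\lambda_-$.

*Part 3.* By part 1, $S-\bar S$ has at most two positive and two negative eigenvalues. By Weyl's inequalities, the numbers of eigenvalues of $S$ and $\bar S$ in any interval differ by at most 4. An open interval of length $\eta$ contains at most one eigenvalue of $S$. ∎

**Proof of Lemma 10.** Cover $[-R,R]^k$ by a rational grid of mesh at most $\sigma/(4k)$. For each grid point $c$, clear denominators and apply Theorem 9 to
$$|\mathcal Q(x)-c|^2+s^2=\sigma^2/16$$
in the unknowns $(x,s)$, treating $s$ as an extra component of the map. Any solution has $|x|^2\le R+O(1)$. If one is found, list a rational approximation to $x$ that changes $\mathcal Q$ by at most $\sigma/4$.

Every $x$ with $\|\mathcal Q(x)\|_\infty\le R$ has $\mathcal Q(x)$ within $\sigma/4$ of some grid point. The equation for that point is solvable, and the point listed for it has the required property. There are $K^{O(k)}$ grid points, and each costs time $K^{O(k)}$. ∎

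## References

[1] D. Bajović, B. Sinopoli, J. Xavier, Robust linear dimensionality reduction for hypothesis testing with application to sensor selection, *Proc. 47th Annual Allerton Conference*, 2009.

[2] D. Bajović, B. Sinopoli, J. Xavier, Sensor selection for event detection in wireless sensor networks, *IEEE Transactions on Signal Processing*, vol. 59, 2011; arXiv:1011.4910.

[3] B. Chen, J. Kortje, Divergence maximizing linear projection for supervised dimension reduction, arXiv:2408.05827, 2024.

[4] S.-J. Kim, A. Magnani, S. P. Boyd, Robust Fisher discriminant analysis, *Advances in Neural Information Processing Systems*, vol. 18, 2006.

[5] Z. Lai, L.-H. Lim, K. Ye, Grassmannian optimization is NP-hard, arXiv:2406.19377, 2024.

[6] T. Tang, Y. Khoo, Z. Lai, L.-H. Lim, Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time, arXiv:2611.37748, 2026.

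[7] A. I. Barvinok, Feasibility testing for systems of real quadratic equations, *Discrete and Computational Geometry*, vol. 10, 1993.

[8] D. Grigoriev, D. V. Pasechnik, Polynomial-time computing over quadratic maps I: sampling in real algebraic sets, *Computational Complexity*, vol. 14, 2005; arXiv:cs/0403008.

[9] R. Impagliazzo, R. Paturi, F. Zane, Which problems have strongly exponential complexity?, *Journal of Computer and System Sciences*, vol. 63, 2001.

[10] T. J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing*, 1978.

[11] M. Pătraşcu, R. Williams, On the possibility of faster SAT algorithms, *Proc. 21st ACM-SIAM Symposium on Discrete Algorithms*, 2010.

[12] D. J. Newman, Rational approximation to $|x|$, *Michigan Mathematical Journal*, vol. 11, 1964.

[13] L. Greengard, V. Rokhlin, A fast algorithm for particle simulations, *Journal of Computational Physics*, vol. 73, 1987.
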